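# An accelerated globally convergent BFGS method for symmetric nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a derivative-free BFGS type method for $F(x)=0$, where $F$ has a continuous, symmetric and possibly indefinite Jacobian $J$. The line search is replaced by a damped leapfrog iteration on a pair of points. The method converges globally if $F$ is injective on a bounded level set of $\|F\|$, even when $J$ is singular. Suppose in addition that $\|F(x)-F(y)\|\ge m\|x-y\|$ on this set, and that $\|J\|\le M$ and $\|J(x)-J(y)\|\le\Delta$ on its convex hull. Then, with $\kappa=M/m$, the residual is reduced by a factor $\varepsilon$ in $O(\kappa(1+\Delta/m)\ln(1/\varepsilon))$ evaluations of $F$, plus a logarithmic term for estimating $M$ from below. This bound is independent of the dimension and of any modulus of continuity of $J$. It improves the order $\kappa^2\ln(1/\varepsilon)$ when $\Delta\ll M$. For $\Delta=O(m)$ and small $\varepsilon$ it is optimal among deterministic methods in high dimension. If $J$ is also Hölder continuous at the solution, the convergence is Q-superlinear.

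## 1. Introduction

Consider the equation
$$F(x)=0, \tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is continuous and its Jacobian $J(x)$ is symmetric. KKT systems and saddle point problems are of this kind, and their Jacobians are usually indefinite. We assume that only values of $F$ are available, and we measure cost by the number of evaluations.

BFGS type methods for (1) use the update
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{\delta_k\delta_k^T}{\delta_k^Ts_k}. \tag{2}$$
We shall need the following result of Byrd and Nocedal.

**Lemma 1.1.** [2, Theorem 3.2] *Let $B_0$ and $A$ be symmetric positive definite, and let $\{B_k\}$ satisfy (2) with $\delta_k^Ts_k>0$ for all $k$. If $\sum_k\|\delta_k-As_k\|/\|s_k\|<\infty$, then $\|(B_k-A)s_k\|/\|s_k\|\to0$.*

Li and Fukushima [5] proved global and superlinear convergence of a BFGS method in which $B_k$ models $J^2$. Zhou [14, Theorem 2.4] proved global convergence, with no rate, of a method in which $B_k$ models $J$. Both papers assume that $J$ is bounded and uniformly nonsingular near a level set of $\|F\|$, and they work with the inequalities
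$$m\|x-y\|\le\|F(x)-F(y)\|\le M\|x-y\|. \tag{3}$$
Put $\kappa=M/m$.

The explicit global bounds in [1, 4, 6] use a Lipschitz constant of $J$. The results closest to ours are those of Su, Zhang and Zhao. Under uniform nondegeneracy on the whole space, they obtained a dimension-free bound that needs no modulus of continuity of $J$ [12]. They also proved global linear convergence of alternating descent and ascent steps with fixed stepsizes [13].

To our knowledge, the best order available in terms of $m$ and $M$ is $\kappa^2\ln(1/\varepsilon)$. The alternating method cannot do better even on linear problems, since each cycle multiplies the residual by the same quadratic polynomial in $J$. For linear problems, however, the order $\kappa\ln(1/\varepsilon)$ is attained by Krylov methods [9] and by the variable stepsizes of [11], and it is optimal [7].

Using a Krylov solver inside a damped Newton method does not carry this acceleration over to general $F$. The usual analysis trusts the linear model only on steps along which $J$ varies by less than about $m$, and such steps may be arbitrarily short.

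We give an accelerated method that needs no accurate linear model. Let $\Delta$ be the largest value of $\|J(x)-J(y)\|$ on the convex hull of the level set, so that $\Delta\le2M$. Under (3) the method needs
$$O\Big(\kappa\Big(1+\frac{\Delta}{m}\Big)\ln\frac1\varepsilon\Big) \tag{4}$$
evaluations, plus $O(\ln(M/L_0))$ for an initial guess $L_0\le M$. It is not told $m$, $M$ or $\Delta$. Thus one factor $M/m$ in $\kappa^2$ is replaced by a measure of the nonlinearity alone. The method also adapts to the continuity of $J$, which gives the bound $O(\kappa\ln(1/\varepsilon))$ plus an explicit term independent of $\varepsilon$ and $n$. For convergence alone, injectivity of $F$ on a bounded level set replaces the nonsingularity assumed in [14].

When $\Delta$ is comparable to $M$ and no modulus of continuity is fixed, (4) is again of order $\kappa^2\ln(1/\varepsilon)$. We claim no improvement in that case.

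Section 2 contains the method and the main theorem. Section 3 proves the lower bound and superlinear convergence. All norms are Euclidean, $e_i$ is the $i$th coordinate vector, and $F_k=F(x_k)$.

## 2. Algorithm and global convergence

As in [5, 14], a quasi-Newton step is accepted when it reduces $\|F\|$ by a fixed factor. We first describe the search used when it does not.

Fix $\sigma\in(0,1]$. At an iterate $x_k$ with $F_k\ne0$, put
$$G(x)=F(x)-(1-\sigma)F_k,\qquad r=\|G(x_k)\|=\sigma\|F_k\|.$$
Any $x$ with $\|G(x)\|\le r/2$ satisfies $\|F(x)\|\le(1-\sigma/2)\|F_k\|$. For a pair of points $z\pm u$, define
$$a(z,u)=\frac{G(z+u)+G(z-u)}2,\qquad b(z,u)=\frac{G(z+u)-G(z-u)}2 .$$
On an open convex set where $J$ is symmetric, $G=\nabla g$ for some function $g$. For $\gamma>0$ let
$$\Psi(z,u)=\frac{g(z+u)-g(z-u)}2-\frac\gamma2\|u\|^2 .$$
Then $\nabla_z\Psi=b$ and $\nabla_u\Psi=a-\gamma u$. Moreover,
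$$\begin{aligned}
\partial_za=\partial_ub&=S:=\tfrac12\big(J(z+u)+J(z-u)\big),\\
\partial_ua=\partial_zb&=E:=\tfrac12\big(J(z+u)-J(z-u)\big).
\end{aligned}\tag{5}$$
We ascend in $u$ and descend in $z$. The large matrix $S$ then produces only a rotation, so the damping $\gamma$ has to dominate only $E$. This is the source of the acceleration.

A *run* with parameters $0<\gamma\le L$ uses
$$t=\frac1{4L},\qquad\theta=t\gamma\le\frac14 .$$
It starts from $z_0=x_k$, $u_0=q_0=0$ and $p_0=G(x_k)$. Its cycle $j=0,1,\dots$ is
$$\begin{aligned}
u_{j+1}&=u_j+tp_j, & q_{j+1}&=b(z_j,u_{j+1}),\\
z_{j+1}&=z_j-tq_{j+1}, & p_{j+1}&=a(z_{j+1},u_{j+1})-\gamma u_{j+1}.
\end{aligned}\tag{6}$$
A cycle costs four evaluations and makes the four *moves*
$$z_j\pm u_j\ \to\ z_j\pm u_{j+1}\ \to\ z_{j+1}\pm u_{j+1}.$$
Set
$$W_j=\gamma^2\|u_j\|^2+\|p_j\|^2+\|q_j\|^2+3\theta\sum_{i<j}\big(\|p_i\|^2+\|q_{i+1}\|^2\big).$$
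After cycle $j$ the following conditions are checked in order. The first one that holds stops the run.

- **(R1)** $\|G(z_j+u_{j+1})\|\le r/2$.
- **(R2)** Some move $y\to y'$ of the cycle has $\|G(y')-G(y)\|>L\|y'-y\|$.
- **(R3)** $W_{j+1}>9r^2$.

For linear $F$, (6) is Polyak's heavy ball method [10] applied to $\frac12\|G\|^2$. Combining descent with ascent on the potential is in the spirit of [11, 12, 13]. The quantity $\Phi_j$ in the proof of Lemma 2.2 is modelled on the classical discrete energy of the leapfrog scheme.

The next procedure selects $\gamma$ and $L$. The value of $L$ is kept from one call to the next.

**Procedure S**

**S1.** Set $\gamma:=L$ and switch the cap on.

**S2.** Perform a new run from $x_k$. While the cap is on, allow it at most $2000L/\gamma$ cycles.

- If it stops by (R1), return $z_j+u_{j+1}$.
- If it reaches the cap without stopping, halve $\gamma$ and repeat S2.
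- If it stops by (R3) and $\gamma<L$, double $\gamma$, switch the cap off and repeat S2.
- Otherwise double $L$ and go to S1.

For the quasi-Newton step, recall that [14] keeps $B_k$ positive definite by adding a multiple of $s_k$ to the secant vector. We do the same, but we subtract the shift again when computing the step, as in structured secant methods [3]. The matrix of the linear system can then model an indefinite Jacobian.

**Algorithm 2.1**

**Step 1.** Take $x_0\in\mathbb R^n$, a symmetric positive definite $B_0$, constants $c_{-1},L_0>0$ and $\sigma\in(0,1]$. Put $\rho=1-\sigma/2$, $L:=L_0$ and $k:=0$.

**Step 2.** Stop if $F_k=0$.

**Step 3.** With $i=1+(k\bmod n)$, let $c_k$ be the first of $c_{k-1},2c_{k-1},4c_{k-1},\dots$ such that
$$c_k\|F_k\|\ge2\sqrt n\,\big\|F(x_k+\|F_k\|e_i)-F_k\big\|. \tag{7}$$
Let $d_k$ solve $(B_k-c_kI)d=-F_k$. If this matrix is singular, let $d_k$ be a nonzero null vector instead.

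**Step 4.** If $\|F(x_k+d_k)\|\le\rho\|F_k\|$, put $x_{k+1}=x_k+d_k$. Otherwise let $x_{k+1}$ be the output of Procedure S.

**Step 5.** Put $s_k=\|F_k\|d_k/\|d_k\|$ and $\delta_k=F(x_k+s_k)-F_k+c_ks_k$. Apply (2) if $\delta_k^Ts_k>0$, and otherwise put $B_{k+1}=B_k$.

**Step 6.** Increase $k$ by one and return to Step 2.

We suppose $F_0\ne0$ and define
$$\Omega=\{x:\|F(x)\|\le(1+6\sigma)\|F_0\|\}.$$
The level set of [14] has the factor $e^{\eta/2}$, with $\eta>0$, in place of $1+6\sigma$. It contains $\Omega$ if $\sigma$ is small enough.

**Assumption 2.1**

(a) $F$ is continuously differentiable, with symmetric Jacobian, on an open convex set $\Omega_1\supset\Omega$.

(b) $\Omega$ is bounded and $F$ is injective on $\Omega$.

For the evaluation bounds we also require, for some $m>0$,
$$\|F(x)-F(y)\|\ge m\|x-y\|,\qquad x,y\in\Omega. \tag{8}$$
This implies (b).

*Remark.* In [14], (8) is part of inequality (19), which is deduced there from the assumption $\|J(x)d\|\ge m\|d\|$ on $\Omega_1$. Under that assumption, the path lifting proof of Hadamard's theorem [8, Section 5.3] shows that $F$ maps each component of $\Omega$ onto the ball of radius $(1+6\sigma)\|F_0\|$ with a $1/m$-Lipschitz inverse. Hence (8) holds exactly when the solution in $\Omega$ is unique, as [14, Theorem 2.4] asserts it to be. Uniqueness is automatic for $\Omega_1=\mathbb R^n$ but not in general: take $F=(e^{x_1}\cos x_2-1,\,-e^{x_1}\sin x_2)$ on the strip $|x_1|<1$. We therefore assume (8) directly.

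Fix $M\ge L_0$ with $\|J\|\le M$ on the compact set $\operatorname{conv}\Omega$, and define
$$\omega(h)=\max\{\|J(x)-J(y)\|:\ x,y\in\operatorname{conv}\Omega,\ \|x-y\|\le h\},$$
$$\Delta=\sup_h\omega(h),\qquad \lambda(r)=\inf\{\lambda>0:\ \omega(r/\lambda)\le\lambda\}.$$
The function $\lambda(\cdot)$ is nondecreasing, and $\lambda(r)\le\Delta\le2M$. Every $\lambda>\lambda(r)$ satisfies $\omega(r/\lambda)\le\lambda$.

In the next three lemmas, Assumption 2.1 holds and $0<\|F_k\|\le\|F_0\|$. In particular,
$$\{x:\|G(x)\|\le7r\}\subset\Omega .$$

**Lemma 2.1.** *If a run executes cycle $j$ and (R2) does not hold for it, then the endpoints of its four moves lie in $\Omega$. If $L\ge M$, then (R2) never holds.*

**Proof.** Write $U=\gamma\|u_j\|$, $P=\|p_j\|$ and $Q=\|q_j\|$. Since $W_0=r^2$ and the run has not stopped earlier,
$$U^2+P^2+Q^2\le9r^2. \tag{9}$$
We have $\|b(z_j,u_j)-q_j\|\le Q/4$. This is trivial for $j=0$, and otherwise it holds because (R2) was false in cycle $j-1$. Hence $\|G(z_j\pm u_j)\|\le U+P+5Q/4$.

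Suppose (R2) is false in cycle $j$. The first two moves change $G$ by at most $P/4$, so
$$\|q_{j+1}\|\le(5Q+P)/4. \tag{10}$$
The last two moves then change $G$ by at most $(5Q+P)/16$. By (9) and the Cauchy–Schwarz inequality, at every endpoint
$$\|G\|\le U+\tfrac{21}{16}P+\tfrac{25}{16}Q<7r .$$
This proves the first claim.

Now let $L\ge M$, and consider a move $y\to y'$ with $\|G(y)\|+L\|y'-y\|<7r$. Along the segment $[y,y']$, $G$ is $M$-Lipschitz up to the first point where $\|G\|=7r$, so no such point exists. Thus $\|G(y')-G(y)\|\le L\|y'-y\|$. By the estimates above, this applies to the first two moves and then to the last two. $\square$

The next lemma is the main estimate. Its condition on $\gamma$ involves only the variation of $J$.

**Lemma 2.2.** *A run with $\gamma>8\lambda(r)$ is never stopped by (R3).*

**Proof.** Suppose that cycles $0,\dots,N-1$ are executed and that (R2) is false for each of them. We show that $W_N\le9r^2$. Put $z_{-1}=z_0$ and fix $j<N$.

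(i) *Variation of the Jacobian.* Let $K_j$ be the convex hull of
$$z_{j-1}\pm u_j,\quad z_j\pm u_j,\quad z_j\pm u_{j+1},\quad z_{j+1}\pm u_{j+1}.$$
By Lemma 2.1, $K_j\subset\operatorname{conv}\Omega$. By (9), (10) and $t\le1/(4\gamma)$, the distance of each of these points from $z_j$ is at most
$$\big(U+\tfrac5{16}P+\tfrac5{16}Q\big)/\gamma\le4r/\gamma .$$
Therefore
$$\|J(x)-J(y)\|\le\omega(8r/\gamma)\le\gamma/8,\qquad x,y\in K_j. \tag{11}$$
Let $S_j,E_j$ be the averages of the matrices in (5) over the segment from $(z_{j-1},u_j)$ to $(z_j,u_j)$. Let $S_j',E_j'$ be their averages over the segment from $(z_j,u_j)$ to $(z_j,u_{j+1})$. These matrices are symmetric, and (11) gives
$$t\|E_j\|,\ t\|E_j'\|\le\frac\theta{16},\qquad t\|S_j'-S_j\|,\ t\|S_j'-S_{j+1}\|\le\frac\theta8. \tag{12}$$

(ii) *The discrete energy.* Define
$$\begin{aligned}
w_j&=a(z_{j-1},u_j)-a(z_j,u_j)=tS_jq_j,\\
v_j&=b(z_j,u_{j+1})-b(z_j,u_j)=tS_j'p_j,\\
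\hat q_j&=b(z_j,u_j)=q_j-tE_jq_j,\\
\hat p_j&=a(z_j,u_{j+1})-\gamma u_{j+1}=(1-\theta)p_j+tE_j'p_j .
\end{aligned}$$
The definitions of $S_j$ and $w_j$ are also used for $j=N$. Then $q_{j+1}=\hat q_j+v_j$ and $p_{j+1}=\hat p_j-w_{j+1}$. Since (R2) is false,
$$\|w_j\|\le\|q_j\|/4\quad(j\le N),\qquad\|v_j\|\le\|p_j\|/4\quad(j<N). \tag{13}$$
Put $\Phi_j=\|p_j\|^2+\|q_j\|^2+p_j^Tw_j$. Substitution gives
$$\Phi_{j+1}=\|\hat p_j\|^2-\hat p_j^Tw_{j+1}+\|\hat q_j\|^2+v_j^T(\hat q_j+q_{j+1}).$$
So $\Phi_{j+1}-\Phi_j$ is the sum of the four left-hand sides below. We bound them using (12), (13), the symmetry of $S_j'$ and $\theta\le1/4$:
$$\begin{aligned}
\|\hat p_j\|^2-\|p_j\|^2&\le\big((1-\tfrac{15}{16}\theta)^2-1\big)\|p_j\|^2\le-\tfrac{105}{64}\theta\|p_j\|^2,\\
\|\hat q_j\|^2-\|q_j\|^2&\le\big((1+\tfrac1{16}\theta)^2-1\big)\|q_j\|^2\le\tfrac{129}{1024}\theta\|q_j\|^2,\\
v_j^Tq_{j+1}-\hat p_j^Tw_{j+1}&=tp_j^T(S_j'-S_{j+1})q_{j+1}+(p_j-\hat p_j)^Tw_{j+1}\le\tfrac{25}{64}\theta\|p_j\|\|q_{j+1}\|,\\
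v_j^T\hat q_j-p_j^Tw_j&=tp_j^T(S_j'-S_j)q_j+v_j^T(\hat q_j-q_j)\le\tfrac9{64}\theta\|p_j\|\|q_j\|.
\end{aligned}$$
Bounding each product of two norms by half the sum of their squares, we obtain
$$\Phi_{j+1}-\Phi_j\le\theta\Big(-\tfrac{11}8\|p_j\|^2+\tfrac15\|q_j\|^2+\tfrac15\|q_{j+1}\|^2\Big). \tag{14}$$

(iii) *The change in $\Psi$.* By (5) and (11), whenever $z\pm u\in K_j$,
$$\nabla^2_{uu}\Psi=E-\gamma I\preceq-\tfrac{15}{16}\gamma I,\qquad\nabla^2_{zz}\Psi=E\preceq\tfrac1{16}\gamma I. \tag{15}$$
Hence the step in $u$ raises $\Psi$ by at most $t\|p_j\|^2$. The step in $z$ lowers it by at least $t(1-\theta/32)\|q_{j+1}\|^2\ge\frac{127}{128}t\|q_{j+1}\|^2$.

Let $V_j=\gamma\Psi(z_j,u_j)+\Phi_j$. With (14), these two estimates give
$$V_{j+1}-V_j\le\theta\Big(-\tfrac38\|p_j\|^2-\tfrac34\|q_{j+1}\|^2+\tfrac15\|q_j\|^2\Big).$$
Since $V_0=r^2$ and $q_0=0$, summation yields
$$V_N+\frac\theta3\sum_{j<N}\big(\|p_j\|^2+\|q_{j+1}\|^2\big)\le r^2. \tag{16}$$

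(iv) *A lower bound for $V_N$.* The points $z_N\pm su_N$, $0\le s\le1$, lie in $K_{N-1}$. So (15) implies
$$0=\Psi(z_N,0)\le\Psi(z_N,u_N)-p_N^Tu_N-\tfrac{15}{32}\gamma\|u_N\|^2 .$$
Now write $U,P,Q$ for $\gamma\|u_N\|,\|p_N\|,\|q_N\|$. Using (13), together with $UP\le\frac13U^2+\frac34P^2$ and $\frac14PQ\le\frac1{32}P^2+\frac12Q^2$, we get
$$V_N\ge\tfrac{15}{32}U^2-UP+P^2+Q^2-\tfrac14PQ\ge\tfrac19(U^2+P^2+Q^2).$$
Together with (16), this gives $W_N\le9r^2$. $\square$

A *pass* of Procedure S is the work from one execution of S1 until a point is returned or $L$ is doubled.

**Lemma 2.3.** *The value $L$ is doubled only when $L\le16M$, so $L\le32M$ throughout. Suppose that $m>0$ satisfies*
$$\|F(x)-F(y)\|\ge m\|x-y\|\quad\text{for all }x,y\in\Omega\text{ with }\|x-y\|\ge\frac r{64M}. \tag{17}$$
*Then every pass is finite, and for an absolute constant $C_1$ its number of evaluations is at most*
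$$C_1\Big(1+\frac Lm\Big(1+\frac{\lambda(r)}m\Big)\Big). \tag{18}$$

**Proof.** The value $L$ is doubled only after (R2), or after (R3) with $\gamma=L$. In the first case $L<M$ by Lemma 2.1. In the second case $L\le8\lambda(r)\le16M$ by Lemma 2.2. Since $L_0\le M$, the first claim follows.

Next we bound the length of a run. Suppose it completes $N\ge1$ cycles without stopping. Then $W_N\le9r^2$, so some $j<N$ satisfies
$$\|p_j\|^2+\|q_{j+1}\|^2\le\frac{3r^2}{\theta N}. \tag{19}$$
By Lemma 2.1, $z_j\pm u_{j+1}\in\Omega$. If $2\|u_{j+1}\|<r/(64M)$, then $\gamma\|u_{j+1}\|\le r/4$. Otherwise (17) gives $m\|u_{j+1}\|\le\|q_{j+1}\|$. Also, since (R2) is false,
$$\|a(z_j,u_{j+1})-\gamma u_{j+1}\|\le(1-\theta)\|p_j\|+\tfrac14\|p_j\|\le\tfrac54\|p_j\|.$$
Now $G(z_j+u_{j+1})=a(z_j,u_{j+1})+q_{j+1}$ and (R1) is false, so
$$\frac r2<\frac r4+\Big(1+\frac\gamma m\Big)\|q_{j+1}\|+\frac54\|p_j\| .$$
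By (19) and the Cauchy–Schwarz inequality,
$$\frac{r^2}{16}<\frac{41}{16}\Big(1+\frac\gamma m\Big)^2\frac{3r^2}{\theta N},$$
that is, $N<492(L/\gamma)(1+\gamma/m)^2$. Every run therefore stops within
$$493\,\frac L\gamma\Big(1+\frac\gamma m\Big)^2 \tag{20}$$
cycles.

In particular, the cap is not reached when $\gamma\le m$. The capped runs of a pass thus use $\gamma=L,L/2,\dots,\gamma_*$, where $\gamma_*\ge\min\{L,m/2\}$. Together they cost at most $16000L/\gamma_*$ evaluations.

The uncapped runs use $\gamma=2\gamma_*,4\gamma_*,\dots$. Each follows a stop by (R3) at $\gamma/2$, so $\gamma\le16\lambda(r)$ by Lemma 2.2. By (20), each costs at most $4000(L/\gamma+L\gamma/m^2)$ evaluations. Their total is at most
$$4000\big(L/\gamma_*+32L\lambda(r)/m^2\big).$$
Since $L/\gamma_*\le1+2L/m$, (18) follows. $\square$

We can now state the main result. If the algorithm stops at Step 2, we regard $\{x_k\}$ as constant from then on.

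**Theorem 2.4.** *Let Assumption 2.1 hold.*

*(i) Algorithm 2.1 is well defined, $\|F_{k+1}\|\le\rho\|F_k\|$ for all $k$, and $\{x_k\}$ converges to the unique solution $x^*$ of (1).*

*(ii) Suppose that (8) also holds, and let $\kappa=M/m$. Then $\|x_k-x^*\|\le\rho^k\|F_0\|/m$. For an absolute constant $C$, the first $K\ge1$ iterations use at most*
$$C\left(\ln\frac M{L_0}+\kappa\sum_{k=0}^{K-1}\Big(1+\frac{\lambda(\rho^k\|F_0\|)}m\Big)\right) \tag{21}$$
*evaluations of $F$.*

**Proof.** (i) Suppose inductively that $0<\|F_k\|\le\|F_0\|$. The pairs $(x,y)$ in (17) form a compact set, on which $F(x)\ne F(y)$. So (17) holds for some $m>0$, which may depend on $k$. By Lemma 2.3, every pass is finite and $L$ is doubled only finitely often. Hence Procedure S returns a point whenever it is called, and Step 4 gives $\|F_{k+1}\|\le\rho\|F_k\|$ in either case.

It follows that $x_k\in\Omega$ and $F_k\to0$. Since $\Omega$ is compact, $\{x_k\}$ has accumulation points, and each of them solves (1). All solutions lie in $\Omega$, where $F$ is injective. So there is exactly one solution $x^*$, and $x_k\to x^*$.

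(ii) The bound on $\|x_k-x^*\|$ follows from (i) and (8). Condition (17) now holds with the same $m$ for every $k$, and $m\le M$.

Iteration $k$ makes three evaluations outside Procedure S and at most one pass that returns a point. Since $L\le32M$ and $r\le\rho^k\|F_0\|$, (18) bounds this work by an absolute multiple of $\kappa(1+\lambda(\rho^k\|F_0\|)/m)$.

Every other pass ends by doubling $L$. Over the whole algorithm, these passes have distinct values $L=2^iL_0\le16M$. By (18), their total cost is at most
$$C_1\Big(5+\log_2\frac M{L_0}+32\kappa\Big(1+\frac{\lambda(\|F_0\|)}m\Big)\Big).$$
Adding the two contributions proves (21). $\square$

**Corollary 2.5.** *Let Assumption 2.1 and (8) hold, and let $0<\varepsilon\le1/2$. Apart from a term $O(\ln(M/L_0))$, the number of evaluations needed to reach $\|F_k\|\le\varepsilon\|F_0\|$ satisfies each of the following bounds. The implied constants depend only on $\sigma$.*

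*(i) With no further assumption,*
$$O\Big(\kappa\Big(1+\frac\Delta m\Big)\ln\frac1\varepsilon\Big).$$

*(ii) For any $h>0$ with $\omega(h)\le m$ (such an $h$ always exists),*
$$O\Big(\kappa\ln\frac1\varepsilon+\kappa\frac\Delta m\ln\Big(2+\frac{\|F_0\|}{mh}\Big)\Big).$$

*(iii) If $\omega(h)\le Hh^\nu$ for all $h$, with $\nu\in(0,1]$,*
$$O\Big(\kappa\ln\frac1\varepsilon+\frac\kappa{\nu m}\big(H\|F_0\|^\nu\big)^{1/(1+\nu)}\Big).$$

**Proof.** Apply (21) with $K=\lceil(2/\sigma)\ln(1/\varepsilon)\rceil$. Part (i) follows from $\lambda(r)\le\Delta$.

In (ii), $h$ exists because $J$ is uniformly continuous on $\operatorname{conv}\Omega$. We have $\lambda(r)\le m$ for $r\le mh$. Only $O(\ln(2+\|F_0\|/(mh)))$ indices satisfy $\rho^k\|F_0\|>mh$, and for these we use $\lambda\le\Delta$.

In (iii), $\lambda(r)\le(Hr^\nu)^{1/(1+\nu)}$, and
$$\sum_{k\ge0}\rho^{k\nu/(1+\nu)}\le\frac1{1-\rho^{\nu/2}}\le\frac4{\nu\sigma}.\qquad\square$$

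As an example, let $F(x)=Ax+R(x)$, where $A$ is symmetric with eigenvalues in $[-\beta,-\alpha]\cup[\alpha,\beta]$. Suppose $R'$ is continuous and symmetric with $\|R'\|\le\xi\alpha$ for some $\xi<1$. We may take $m=(1-\xi)\alpha$ and $M=2\beta$, and $\Delta\le2\alpha$. The coefficient of $\ln(1/\varepsilon)$ in (i) is then of order $(1-\xi)^{-2}\beta/\alpha$, whereas $\kappa^2$ is of order $(1-\xi)^{-2}(\beta/\alpha)^2$. The algorithm has no separate access to $A$ or $R$.

For $\nu=1$, a bound of the type (iii) is also what one expects from accelerated Levenberg–Marquardt methods [6], and we claim no novelty for that case.

## 3. Optimality and local convergence

The following lower bound is classical in substance; see Nemirovsky [7]. We include a short proof in our notation.

**Proposition 3.1.** *Let $\kappa=M/m\ge2$ and $n\ge2N+2$. For every deterministic method that starts at $x_0=0$ and uses only values of $F$, there is an affine $F$ with symmetric Jacobian, satisfying (3) on $\mathbb R^n$, such that*
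$$\|F(y_i)\|\ge\kappa^{-1/2}e^{-2N/\kappa}\|F_0\|$$
*at each of the first $N$ evaluation points $y_1,\dots,y_N$.*

**Proof.** Let $l\in\{N+1,N+2\}$ be even. Let $T$ be the symmetric tridiagonal $l\times l$ matrix with zero diagonal, with $T_{i,i+1}=(M+m)/2$ for odd $i$ and $T_{i,i+1}=(M-m)/2$ for even $i$. It equals $(M+m)/2$ times a permutation matrix plus a matrix of norm at most $(M-m)/2$. So its singular values lie in $[m,M]$.

We construct $V=(v_1,\dots,v_l)$ with orthonormal columns and put
$$F(x)=VTV^Tx+m(I-VV^T)x-v_1 .$$
Take any unit vector $v_1$. When the method asks for $F(y_i)$, choose $v_{i+1}$ orthogonal to $v_1,\dots,v_i$ and to $y_1,\dots,y_i$. If a column remains after $N$ queries, choose it orthogonal to all earlier columns and all queries. Then $V^Ty_i\in\operatorname{span}\{e_1,\dots,e_i\}$. Thus $F(y_i)$ depends only on $v_1,\dots,v_{i+1}$, and the construction is consistent.

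Let $\zeta=(\kappa-1)/(\kappa+1)$. Define $w\in\mathbb R^l$ by $w_{2i+1}=(-1/\zeta)^i$ for $0\le i\le N/2$, with all other entries zero. The first $N$ entries of $Tw$ vanish, so $w^TV^TF(y_i)=-1$ for $i\le N$. Moreover,
$$\|w\|^2\le\frac{\zeta^{-N}}{1-\zeta^2}\le\kappa\zeta^{-N}.$$
Hence $\|F(y_i)\|\ge\kappa^{-1/2}\zeta^{N/2}$. Since $\|F_0\|=1$ and $\ln(1/\zeta)\le4/\kappa$, the result follows. $\square$

Consequently, for $\varepsilon\le1/\kappa$ and $n$ large enough, every deterministic method needs at least $\frac\kappa4\ln(1/\varepsilon)$ evaluations on some problem with $\Delta=0$. Corollary 2.5(i) is therefore of optimal order when $\Delta=O(m)$. Corollary 2.5(ii) is of optimal order for every prescribed modulus of continuity, once $\varepsilon$ is below a threshold that does not depend on $n$.

The global bound comes from Procedure S. In a fixed dimension, the BFGS step eventually takes over.

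**Theorem 3.2.** *Let Assumption 2.1 and (8) hold. Suppose that $\|J(x)-J(x^*)\|\le H\|x-x^*\|^\nu$ near $x^*$ for some $H,\nu>0$, and that Algorithm 2.1 does not stop. Then $x_{k+1}=x_k+d_k$ for all large $k$, and $x_k\to x^*$ Q-superlinearly.*

**Proof.** Put $J_*=J(x^*)$. Since $x^*$ is an interior point of $\Omega$, (8) gives $\|J_*d\|\ge m\|d\|$ for all $d$. Also $\|x_k-x^*\|\le\|F_k\|/m$. So for large $k$ and $\|s\|=\|F_k\|$,
$$\|F(x_k+s)-F_k-J_*s\|\le\epsilon_k\|s\|,\qquad\epsilon_k=H\big((1+1/m)\|F_k\|\big)^\nu. \tag{22}$$
By Theorem 2.4, $\sum_k\epsilon_k<\infty$.

By (22), the difference quotients in (7) are bounded, so $c_k$ equals a constant $c$ for large $k$. Passing to the limit in (7) along each residue class modulo $n$ gives $c\ge2\sqrt n\|J_*e_i\|$ for every $i$. Hence $c\ge2\|J_*\|$, and $A=J_*+cI$ is positive definite.

By (22), $\|\delta_k-As_k\|\le\epsilon_k\|s_k\|$ for large $k$. In particular $\delta_k^Ts_k>0$ from some index on. Lemma 1.1, applied from that index, yields
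$$\|(B_k-cI-J_*)d_k\|=o(\|d_k\|).$$
Since $\|J_*d_k\|\ge m\|d_k\|$, the vector $d_k$ is not a null vector of $B_k-cI$ for large $k$. Therefore $F_k+J_*d_k=o(\|d_k\|)$. This gives $\|d_k\|=O(\|F_k\|)$ and then $\|F(x_k+d_k)\|=o(\|F_k\|)$.

The test in Step 4 is thus passed for all large $k$. Finally, $m\|x_{k+1}-x^*\|\le\|F_{k+1}\|$ and $\|F_k\|\le M\|x_k-x^*\|$, so $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$. $\square$

## 4. Conclusions

Replacing the line search by the iteration (6) gives a BFGS type method for symmetric equations that converges whenever $F$ is injective on a bounded level set. Under (8), its evaluation bound is independent of the dimension and grows only linearly with $M$ when $m$ and $\Delta$ are fixed. The bound is of optimal order when $\Delta=O(m)$.

We have not determined whether the factor $1+\Delta/m$ is sharp for $\Delta\gg m$. The constants were not optimized, and no numerical experiments are reported.
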